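# The Role of Population Size in Genetic Algorithms with One-Point Crossover

Claude

*Autonomous unpublished manuscript*

## Abstract

When selection acts alone, population size has little influence on the speed of a genetic algorithm. With crossover, a larger population can save generations, and one would like to know the rate of exchange.

We determine this rate, under the best possible selection rule, for the generational algorithm on $L$-bit strings with one-point crossover, mutation probability $O(1/L)$ and independently drawn parents. The answer is a staircase with infinitely many steps. Let the population size be $L^\alpha$, where $1+2/k<\alpha<1+2/(k-1)$ for an integer $k\ge1$, and let $R$ be the selection pressure. Then reaching a given optimum takes $(\ln L)^{k+1}/\ln R$ generations, up to a factor $O((\ln\ln L)^{k-1})$. The lower bound holds for every selection rule. The upper bound uses a purpose-built rule that knows the target and the pedigree. It also needs a constant crossover probability in $(0,1)$ and enough pressure for exact copies to multiply.

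In particular, the best attainable speed keeps improving until the population is about cubic in $L$. For every positive objective function, we also bound how far the algorithm can run ahead of the moment-ratio prediction for selection alone.

## 1 Introduction

A user of a genetic algorithm must choose how many individuals to keep and how many generations to wait. The individuals of one generation can be processed in parallel, but successive generations cannot. It is therefore natural to ask how much waiting a larger population can save.

Estivill-Castro [1] studied proportional selection acting alone on a positive objective function $F$. He found that, as the population size $n$ grows, the expected fitness of the $i$-th population tends to the *moment ratio*

$$\rho_i=E_{\mathcal S}[F^i]/E_{\mathcal S}[F^{i-1}],$$

where the averages are over the search space $\mathcal S$. He concluded that the rate of convergence does not depend on $n$ once $n$ is moderately large. He left open how small $n$ may be, and how the other genetic operators can be justified. We show that these two questions are linked: what crossover can contribute depends on $n$ in a precise way.

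Earlier work has approached the matter from several sides. Thierens and Goldberg [11] used approximate models to estimate the population needed to mix building blocks. Rigorous speed-ups from crossover are known for particular algorithms and functions, for example from Sudholt [10]. Lehre and Sudholt [7] proved that unbiased algorithms with $n$ offspring per generation need $\Omega(L/\ln n)$ generations, but their model excludes crossover. Worden [14] argued that evolution gains only a few bits per generation, whereas MacKay [8] obtained order $\sqrt L$ with recombination. Hledík, Barton and Tkačik [3] bounded the gain per generation by the population size times the cost of selection. A bound of that kind says little once $n$ exceeds $L$. Kanade [5] showed, in a learning-theoretic model, that recombination can exponentially reduce the number of generations at the expense of population size. Assembling a genotype along a binary tree of crosses is familiar from hierarchical test functions [13] and gene pyramiding [9]. To our knowledge, the number of generations that a given polynomial population needs has not been determined.

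We determine it, up to lower-order factors, for one-point crossover with independently drawn parents and mutation probability $O(1/L)$. Suppose that $n$ is polynomial in $L$ and the selection pressure is constant. Then no selection rule gains much more than $n^{1/3}$ bits until about $\ln^3L$ generations have passed. None gains much more than $n^{1/2}$ bits until about $\ln^4L$ generations, nor $n^{3/5}$ bits until about $\ln^5L$, and so on. Under the conditions of Section 4, a purpose-built rule attains every one of these steps. The shape of the result recalls the trade-offs between rounds and processors in parallel comparison problems [12].

Section 2 describes the algorithm. Section 3 proves the lower bound, and Section 4 gives the matching construction. Section 5 draws the consequences for population sizing and for the moment ratio. Section 6 discusses what remains open.

## 2 The genetic algorithm

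The search space is $\mathcal S=\{0,1\}^L$, and the *density* of $Z\subseteq\mathcal S$ is $|Z|/2^L$. The initial population $P_0$ consists of $n$ independent uniform strings, the *founders*, where $n$ is even. As in [1], $P_{t+1}$ is obtained from $P_t$ in three steps.

1. Draw $n$ parents independently from a distribution $\pi_t$ on the individuals of $P_t$, and pair them in order.
2. For each pair, with probability $p_c$, choose a cut $c$ uniformly in $\{1,\dots,L-1\}$ and exchange the loci after $c$.
3. Flip each bit of each child independently with probability $p_m$.

Both members of a pair are called parents of both its children.

**Definition 2.1** *A selection rule chooses $\pi_t$ as a function, possibly randomized, of the whole history and of the objective function. It has pressure $R$ if no individual ever receives probability above $R/n$.*

Tournaments of size $R$ have pressure $R$. Proportional selection has pressure $\max F/\min F$, and every rule has pressure $n$.

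Throughout, $1\le R\le n\le L^A$ and $p_m\le\chi/L$, where $A$ and $\chi$ are constants and $L$ is large. Implied constants may depend on all fixed parameters, but not on $L$, $n$, $R$ or the rule. An event is *almost certain* if it fails with probability $L^{-\omega(1)}$.

The following device is a variant of Fisher's junctions [2].

**Definition 2.2** *A child has an event at locus $i$ if its pair was cut at $i$ or its bit $i$ was flipped. Each event creates a new mark at that locus, replacing any older one. Marks are inherited together with their loci. Founders have no marks.*

We use three facts. In the first two, $I$ is an interval of loci.

* **(F1)** A child has an event in $I$ with probability at most $\kappa|I|/L$, where $\kappa=\chi+2$. Its events are independent of the history and of the choice of parents.
* **(F2)** A child with no event in $I$ has the same letters and marks on $I$ as one of its parents. Which parent this is depends only on the crossover step.
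* **(F3)** It is almost certain that, over polynomially many generations, no child has more than $D=\lceil\ln L\rceil+1$ events.

Fact (F3) holds because $D$ or more flips have probability at most $\chi^D/D!$.

## 3 A limited population implies delay

For $k\ge1$ and $c>0$, put

$$\tau_k(c)=\left\lfloor\frac{c\,(\ln L)^{k+1}}{(\ln\ln L)^{k-1}\ln 2R}\right\rfloor .$$

**Theorem 3.1** *For every integer $k\ge1$ and every $\delta>0$ there is $c>0$ with the following property. Let $Z\subseteq\mathcal S$ have density at most*

$$\exp\!\big(-n^{(k-1)/(k+1)}L^{\delta}\big).$$

*Under any selection rule of pressure $R$, the probability that a member of $Z$ appears within $\tau_k(c)$ generations is at most $L^{-c}$.*

The proof has three steps, each in its own subsection.

1.- An individual with few marks is unlikely to lie in a small set.

2.- For $\tau_1(c)$ generations, every individual has few marks.

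3.- The period can be lengthened repeatedly, each time by a factor of order $\ln L/\ln\ln L$. Marks accumulate quickly only when two parents rich in marks meet and are cut in the right place. A limited population contains few such meetings.

### 3.1 Individuals with few marks

**Lemma 3.2** *The probability that some individual with at most $m$ marks ever lies in $Z$ is at most $(2(L+1)n)^{m+1}$ times the density of $Z$.*

**Proof:** By (F2) and induction, an individual with no marks on an interval agrees there with a single founder. The individual can therefore be described by:

* its set of marked loci;
* the index of a founder for each maximal unmarked interval;
* for each marked locus, whether its bit equals that of the first founder.

There are at most $(L+1)^m n^{m+1}2^m$ descriptions. Each fixed description yields a uniformly distributed string, so a union bound finishes the proof. □

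### 3.2 Early generations

**Lemma 3.3** *For every $\delta>0$ there is $c>0$ such that, for each $s$, the following is almost certain. No individual of $P_s,\dots,P_{s+\tau_1(c)}$ carries more than $L^\delta$ marks created after generation $s$.*

**Proof:** We may assume $\delta<1$. Divide the loci into at most $2L^{\delta/3}$ intervals of length at most $L^{1-\delta/3}$, and fix one of them, $I$.

Give depth $0$ to the individuals of $P_s$. A child with no event in $I$ has the depth of the parent that supplied $I$. Any other child has depth one more than the larger depth of its parents. Under (F3), an individual of depth $d$ carries at most $D(2^d-1)$ new marks in $I$.

Let $u_d(i)$ be the expected proportion of $P_{s+i}$ with depth at least $d$, and let $\lambda=\kappa L^{-\delta/3}$. For $d\ge1$, facts (F1) and (F2) give

$$u_d(i+1)\le R\,u_d(i)+2\lambda R\,u_{d-1}(i),\qquad u_d(0)=0 .$$

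Hence $u_d(i)\le R^i\binom id(2\lambda)^d\le(2R)^i(2\lambda)^d$.

Take $d=\lfloor(\delta/3)\log_2L\rfloor$. Then $(2\lambda)^d\le\exp(-2c\ln^2L)$ for some $c>0$, so $u_d(i)\le\exp(-c\ln^2L)$ for $i\le\tau_1(c)$. By a union bound, it is almost certain that no individual reaches depth $d$ on any of the intervals. Each individual then carries at most $2L^{\delta/3}\cdot DL^{\delta/3}\le L^\delta$ new marks. □

### 3.3 Later generations

Over longer periods, a few marks can spread through the whole population, and we set such marks aside. A *discarding procedure* maintains a growing set of discarded marks, using at each time only the history so far. This is bookkeeping and does not affect the algorithm.

**Lemma 3.4** *For every $k\ge1$ and $\delta>0$ there is $c>0$ such that, for each $s$ and each $\theta\ge1$, some discarding procedure achieves the following with probability at least $1-L^{-c}$. During generations $s,\dots,s+\tau_k(c)$:*

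*(i) at most $n\theta^{-2}L^\delta$ marks are discarded;*

*(ii) in each generation, every individual carries at most $\theta^{k-1}L^\delta$ marks that were created after generation $s$ and have not yet been discarded.*

**Proof:** We use induction on $k$.

*Basis of induction:* For $k=1$, discard nothing and apply Lemma 3.3.

*Induction step:* Apply the statement for $k$ with the same $\theta$ and with $\delta/4$ in place of $\delta$. Let $\tau$ be the length of its period, so $1\le\tau\le(\ln L)^{O(1)}$. Put

$$w_j=D(2\tau+1)^j,$$

and let $J$ be the largest integer with $w_J\le L^{\delta/4}$. Then $J=\Theta(\ln L/\ln\ln L)$, so it suffices to prove the statement for $k+1$ over $J\tau$ generations.

For $0\le j<J$, stage $j$ starts at generation $s_j=s+j\tau$ and lasts $\tau$ generations. In each stage we run a fresh copy of the procedure for $k$, started at $s_j$. We say that this copy *flags* marks, and we keep the word *discard* for the procedure being built. With probability $1-L^{-\Omega(1)}$, all $J$ copies succeed and (F3) holds. The deterministic claims below assume this event.

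Halve the set of loci recursively to obtain a binary tree of intervals. Each locus lies in at most $\Lambda=\lceil\log_2L\rceil+1$ of them. All these intervals are initially *open*, and an interval that is closed stays closed.

A mark is *live* if it was created after generation $s$ and has not been discarded. During stage $j$, an individual is *heavy* on $I$ if it carries at least $w_j$ live marks in $I$. When a population $P_t$ has been produced, we do the following in order.

* **(a)** A *collision* consists of a child and an open interval $I$ such that the child has an event in $I$ and both its parents were heavy on $I$ when drawn. For each collision, discard the child's live marks in $I$.
* **(b)** For each newly flagged mark, let $y$ be the child in which it was created. For each open $I$ containing its locus, discard the live marks that $y$ carried in $I$.
* **(c)** Once $\pi_t$ is chosen, close every open $I$ for which the individuals heavy on $I$ have total probability above $1/\theta$.

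*Open intervals hold few marks.* We claim that, for $0\le i\le\tau$,

$$\text{each individual of }P_{s_j+i}\text{ has fewer than }(2i+1)w_j\text{ live marks in each open interval.}\tag{1}$$

For $i=0$, this is trivial in the first stage and follows from the preceding stage otherwise. Now let $i\ge1$ and let $I$ be open. A child with no event in $I$ is covered by (F2). A child with an event but no collision receives fewer than $w_j$ live marks from one parent and fewer than $(2i-1)w_j$ from the other. It creates at most $D\le w_j$ more, so (1) holds for it. A child with a collision has fewer than $2w_{j+1}$ live marks in $I$ before step (a), and none afterwards. This proves (1).

*Few marks are discarded.* At the start of a stage, nobody is heavy on an open interval. Later in the stage, step (c) and the independence of the draws show that both parents are heavy on a given open interval with probability at most $\theta^{-2}$. By (F1), the expected number of collisions in a generation, counted as long as (F3) has held, is at most

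$$n\theta^{-2}\sum_I\kappa|I|/L\le\kappa\Lambda n\theta^{-2}.$$

Each collision discards fewer than $2w_J$ marks. By Markov's inequality, step (a) discards at most $\frac12n\theta^{-2}L^\delta$ marks in all, except with probability $L^{-\delta/2}$. By (1) and the induction hypothesis, step (b) discards at most

$$J\cdot n\theta^{-2}L^{\delta/4}\cdot\Lambda w_J\le\tfrac12n\theta^{-2}L^\delta$$

marks. This proves (i).

*Few intervals are closed.* Suppose that, after step (b) in stage $j$, an individual $x\in P_t$ is heavy on an open interval $I$. Using (F2), trace $I$ back from $x$ through ancestors that have no event in $I$.

The trace cannot reach $P_{s_j}$, because no individual there is heavy on $I$. It therefore stops at a child $y$ of the current stage with an event in $I$. The individuals $x$ and $y$ have the same marks on $I$, among them a mark $e$ created in $y$. If $e$ had been flagged, step (b) would have discarded all the live ones among these marks, and $x$ would not be heavy. So $x$ carries in $I$ an unflagged mark of the current stage.

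By the induction hypothesis, $x$ is thus heavy on at most $\Lambda\theta^{k-1}L^{\delta/4}$ open intervals. Averaging over $\pi_t$ shows that step (c) closes at most $\Lambda\theta^kL^{\delta/4}$ intervals per generation.

Single loci are never closed, since $w_j\ge2$. Hence the maximal open intervals partition the loci. Each is either the root or a child of a closed interval, so there are at most $1+2J\tau\Lambda\theta^kL^{\delta/4}$ of them. By (1), an individual has fewer than $w_J\le L^{\delta/4}$ live marks in each. Its total is at most $\theta^kL^\delta$, which proves (ii). □

### 3.4 The proof of the lower bound

**Proof of Theorem 3.1:** Apply Lemma 3.4 with $s=0$, $\theta=n^{1/(k+1)}$ and $\delta/2$ in place of $\delta$. Counting both discarded and undiscarded marks, no individual carries more than

$$m=2n^{(k-1)/(k+1)}L^{\delta/2}$$

marks during the period. By Lemma 3.2, the probability that such an individual lies in $Z$ is at most $\exp\big(O(m\ln L)-n^{(k-1)/(k+1)}L^\delta\big)=L^{-\omega(1)}$. □

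## 4 Every step is attained

Call a child a *clean copy* if it was neither crossed nor mutated. This has probability $\beta=(1-p_c)(1-p_m)^L$. In this section we assume that

$$p_c\in(0,1)\text{ is constant, and }\beta R\ge1+\varepsilon_0\text{ for a constant }\varepsilon_0>0.\tag{2}$$

A *schema of order $b$* is the set of strings with prescribed bits at $b$ loci. It is *evenly spaced* if the loci can be divided into $b$ intervals of length at least $\lfloor L/b\rfloor$, each containing one prescribed locus. A single string is the case $b=L$.

**Theorem 4.1** *Assume (2), and fix $k\ge1$ and $\delta>0$. Let $Z$ be an evenly spaced schema of order $b\ge2$, and let $n\ge b^{1+2/k}L^\delta$. There is a selection rule of pressure $R$, depending on $Z$, under which it is almost certain that $\Omega(n)$ individuals lie in $Z$ after $O((\ln L)^{k+1}/\ln R)$ generations.*

An informal count explains the construction. Suppose that each of $b$ blocks occupies a share $1/b$ of the population. Joining two neighbouring blocks needs the right two parents and the right cut, which suggests $n\approx b^3$. If each individual already carries $\sqrt b$ blocks, then $n\approx b^2$ suffices. Packing $\sqrt b$ blocks into each individual is a smaller problem of the same kind, because any block from a given region will do. However, the packing must be redone before each of the $\log_2b$ rounds of joining.

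### 4.1 Stocks

A *stock* is a set of individuals of the current population. A *procedure of share $a$* prescribes the draw probabilities of the members of its disjoint stocks. These probabilities lie between $1/n$ and $R/n$ and total at most $a$.

Procedures with disjoint stocks and total share at most $1/2$ can run side by side. The remaining probability is spread evenly over the other individuals, each of which then receives at most $1/n$. The result is a selection rule of pressure $R$.

We use the Chernoff–Hoeffding bounds [4]. Let $X$ be hypergeometric or a sum of independent variables in $[0,2]$, and let $0<\eta\le1$. Then each of the events $X\ge(1+\eta)E[X]$ and $X\le(1-\eta)E[X]$ has probability at most $\exp(-\eta^2E[X]/6)$.

Put $h=L^\delta$, and write $x\approx y$ when $|x/y-1|\le L^{-\delta/4}(\ln L)^{O(1)}$. Thus $X\approx E[X]$ is almost certain whenever $E[X]=\Omega(h)$.

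Our procedures label each member of an output stock by ancestors in the input stocks. The labels are *$\mu$-faithful* if the following holds for each input stock $A$ and each subset $A'$, fixed at the start, with $|A'|/|A|=\Omega(\mu)$. It is almost certain that the proportion of the corresponding output stock labelled in $A'$ is $\approx|A'|/|A|$. The procedures do not depend on $A'$.

**Lemma 4.2** *Fix $a\in(0,1/2]$. Suppose there are $M$ disjoint stocks of size $\Omega(h/\mu)$, where $0<\mu\le1$. A procedure of share $a$, lasting $G=\lceil2\ln n/\ln(\beta R)\rceil$ generations, almost certainly replaces each of them by a stock of exactly $\sigma=\lfloor a\beta n/(2M)\rfloor$ copies of its members, with $\mu$-faithful labels.*

**Proof:** Disjointness gives $\sigma=\Omega(h/\mu)$. First thin each stock at random to size at most $\sigma$. In each generation, give every member of a stock of size $v$ the probability $\min\{R/n,\ a/(Mv)\}$, which is at least $1/n$.

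The number of clean copies from this stock is a sum of independent variables in $\{0,1,2\}$, one for each pair. Its mean is $\min\{\beta Rv,\ a\beta n/M\}$. So it is almost certainly at least $\min\{\sqrt{\beta R}\,v,\ \sigma\}$. Keep the first $\sigma$ of these copies, or all of them if there are fewer. After $G$ generations the size is $\sigma$.

Given which children are kept, the individuals they copy are independent and uniform in the old stock. A proportion $\Omega(\mu)$ corresponds to $\Omega(h)$ individuals, so the thinning and each generation preserve it up to $\approx$. □

By (2), $G=O(\ln L/\ln R)$.

### 4.2 Splicing

A *layout* is a division of the loci into consecutive, possibly empty, intervals

$$W_0,K_1,W_1,\dots,K_M,W_M .$$

The $K_i$ are its *cores* and the $W_i$ its *windows*. The interior windows $W_1,\dots,W_{M-1}$ must be nonempty and must not contain locus $L$. The *hull* of $K_i$ is $W_{i-1}\cup K_i\cup W_i$.

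A *splice* of $x_1,\dots,x_M$ is a string that equals $x_i$ on $(c_{i-1},c_i]$ for each $i$, where $c_0=0$, $c_M=L$, and $c_i\in W_i$ for $0<i<M$. It copies $x_i$ on all of $K_i$, and uses $x_i$ only within the hull of $K_i$.

**Lemma 4.3** *Fix $k\ge0$ and $a\in(0,1/2]$. Let $m\ge2$ be even, let $0<\mu\le1$, and suppose that $n\mu=\Omega(hm^{k+2})$. Take a layout with $M\le m^k$ cores whose interior windows have length $\Omega(L/m^k)$. Take disjoint stocks $A_1,\dots,A_M$ of size $\Omega(h/\mu)$.*

*Then a procedure of share $a$, lasting $t_k=O(G\ln^kL)$ generations, almost certainly produces one stock of size $\lfloor a\beta n/2\rfloor$. Each member is a splice of its labels $x_1\in A_1,\dots,x_M\in A_M$, and the labels are $\mu$-faithful.*

**Proof:** *Basis of induction:* For $k=0$ we have $M=1$, and Lemma 4.2 applies with $t_0=G$.

*Induction step:* We perform $\lceil\log_2L\rceil$ rounds. Each round joins stocks $2i-1$ and $2i$, and absorbs the window between their cores into one new core. The remaining windows keep their lengths. In describing a round, we use $A_i$, $K_i$, $W_i$ and $M$ for the current objects.

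*Grow.* By Lemma 4.2, bring all stocks to a common size $\Theta(n/M)=\Omega(hm^2/\mu)$.

*Pool.* Divide the stocks into consecutive groups of $m$, the last possibly smaller. Since $m$ is even, two stocks that are to be joined lie in the same group. Let $C_j$ be the union of the stocks of group $j$, and let $U_j$ be the union of their hulls.

*Pack.* The intervals $U_j$ with $j$ odd are the cores of a new layout, and the same is true for $j$ even. Each of these layouts has at most $m^{k-1}$ cores. Each of its interior windows contains $m-1$ old interior windows, and so has length $\Omega(L/m^{k-1})$. With $\mu'=\mu/m$, we have $n\mu'=\Omega(hm^{k+1})$ and $|C_j|=\Omega(h/\mu')$.

Apply the induction hypothesis to the two layouts side by side, with share $a/2$ each, omitting the second if there is only one group. For each parity we obtain a stock $B$ of size $\Theta(n)$. For each $j$ of that parity, a member of $B$ agrees on all of $U_j$ with its label in $C_j$. By faithfulness, for each stock $A_i$ of group $j$, a proportion $\Omega(1/m)$ of $B$ has this label in $A_i$.

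*Cross.* For one generation, give each member of each $B$ probability $1/n$. The new $i$-th stock consists of the unmutated first children of the pairs in which:

* the first parent is labelled in $A_{2i-1}$;
* the second parent is labelled in $A_{2i}$;
* the cut falls in $W_{2i-1}$.

Its size is binomial with mean

$$\Omega\!\left(n\cdot\frac1m\cdot\frac1m\cdot\frac1{m^k}\right)=\Omega(h/\mu).$$

If $M$ is odd, the unpaired stock is continued by the clean copies of the members labelled in $A_M$. Their expected number is $\Omega(n/m)$. The new stocks are disjoint, because the windows are disjoint and clean copies are not cut. So the hypotheses hold for the next round, with constants that do not depend on the round.

On its new hull, each crossed member equals a member of $A_{2i-1}$ up to the cut and a member of $A_{2i}$ after it. It inherits the original labels of these two members. By induction on the rounds, every member agrees on its hull with a splice of its original labels.

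For faithfulness, let $A'$ be a subset of $A_i$ of proportion $\Omega(\mu)$. Both $A'$ and $A_i$ have proportion $\Omega(\mu')$ in $C_j$. Therefore, among the members of $B$ labelled in $A_i$, the proportion labelled in $A'$ is $\approx|A'|/|A_i|$. Given which children form the new stock, their relevant parents are independent and uniform among these members. So the proportion is again preserved up to $\approx$, and the errors of $O(\ln L)$ rounds stay within this tolerance.

After the last round one stock remains, and we apply Lemma 4.2 to it. Only polynomially many almost certain events have been used. The total duration is

$$t_k=\lceil\log_2L\rceil(G+t_{k-1}+1)+G=O(G\ln^kL).\qquad\square$$

### 4.3 The proof of the upper bound

**Proof of Theorem 4.1:** Use the $b$ intervals of the schema as windows, with $M=b-1$ empty cores. Take $M$ disjoint groups of $\lfloor n/M\rfloor$ founders. Let $A_i$ consist of the members of group $i$ that have both prescribed bits in $W_{i-1}\cup W_i$. It is almost certain that every $A_i$ has size $\Omega(h)$.

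Apply Lemma 4.3 with $\mu=1$, $a=1/2$ and $m$ the least even integer that is at least $b^{1/k}$. Each label is correct on its hull, so every splice lies in $Z$. □

## 5 Practical implications

We first ask how population size affects the time needed to find a given string.

**Corollary 5.1** *Assume (2). Let $n=\Theta(L^\alpha)$ with $1+2/k<\alpha<1+2/(k-1)$, where the upper limit is absent for $k=1$. With probability tending to one, every selection rule of pressure $R$ needs*

$$\Omega\!\left(\frac{(\ln L)^{k+1}}{(\ln\ln L)^{k-1}\ln R}\right)$$

*generations to produce a given string, and some rule needs only $O((\ln L)^{k+1}/\ln R)$.*

**Proof:** The upper limit on $\alpha$ says that $\alpha(k-1)/(k+1)<1$. So Theorem 3.1 applies to a set of density $2^{-L}$ when $\delta$ is small. The lower limit lets us apply Theorem 4.1 with $b=L$. □

Below $\alpha=1$, the staircase gives way to an almost linear exchange between size and time.

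**Theorem 5.2** *Assume (2), let $p_m=\chi/L$ with $\chi>0$, and let $n=\Theta(L^\alpha)$ with $0<\alpha\le1$. With probability tending to one, every rule needs $\Omega(L^{1-\alpha}/\ln^2L)$ generations to produce a given string. For each $\varepsilon>0$, some rule of pressure $R$ needs only $O(L^{1-\alpha+\varepsilon})$.*

**Proof:** By (F3), at most $nDt$ marks are created in $t$ generations. Lemma 3.2 then gives the lower bound.

For the upper bound, assume $\varepsilon<\alpha$ and put $M=\lceil L^{\alpha-\varepsilon/2}\rceil$. Choose $k$ and $\delta$ so that $n\ge M^{1+2/k}L^\delta$. Divide the loci into $2M$ nearly equal cells. Take the odd cells as cores and the even cells as windows.

The growth rule of Lemma 4.2 can be started from a single individual. A step from size $v$ fails with probability at most $e^{-\Omega(v)}$, and successful sizes grow geometrically. Hence the full size is reached within $O(\ln L)$ generations with probability $\Omega(1)$. By repeated attempts we obtain a stock of $\Theta(n)$ copies of some string $x$, which we maintain with share $1/4$.

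Suppose that $x$ has at most $u$ wrong bits in each core. For each core with exactly $u$, wait for a child that differs from $x$ only by correcting one of them. One appears in each generation with probability $\Omega(\min\{1,nu/L\})$. Grow it with share $1/(4M)$, maintain the stock if the attempt succeeds, and try again if it fails. It is almost certain that all these cores have stocks of size $\Omega(h)$ after

$$O\big((L/(nu)+\ln L)\ln^2L\big)$$

generations. Give each other core $\lceil h\rceil$ copies of $x$.

Now apply Lemma 4.3 with $\mu=1$ and $m=\Theta(M^{1/k})$. It produces $\Theta(n)$ copies of one string that has at most $u-1$ wrong bits in each core and equals $x$ on the windows. Summing over $u=O(L/M)$ gives $(L/n+L/M)(\ln L)^{O(1)}$ generations. Finally, repeat with the roles of odd and even cells exchanged. □

| Exponent $\alpha$ of the population size | Generations under the best rule |
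|---|---|
| $\alpha>3$ | $\Theta(\ln^2L)$ |
| $2<\alpha<3$ | $(\ln L)^{3+o(1)}$ |
| $5/3<\alpha<2$ | $(\ln L)^{4+o(1)}$ |
| $3/2<\alpha<5/3$ | $(\ln L)^{5+o(1)}$ |
| $\vdots$ | $\vdots$ |
| $0<\alpha\le1$, with $p_m=\chi/L>0$ | $L^{1-\alpha+o(1)}$ |

Table 1: Generations needed to produce a given string, at constant pressure satisfying (2).

We next return to the moment ratio. The following bound covers proportional selection on any positive function, since one may always take $R=n$.

**Corollary 5.3** *Fix $k\ge1$ and $\delta>0$, and put $i=\lceil n^{(k-1)/(k+1)}L^{2\delta}\rceil$. For every positive $F$ and every rule of pressure $R$, with probability at least $1-L^{-c}$, no individual of the first $\tau_k(c)$ generations has fitness above $\exp(L^{-\delta})\,\rho_i$. Here $c$ is as in Theorem 3.1.*

**Proof:** By the Cauchy–Schwarz inequality, $\rho_i$ is nondecreasing in $i$. Hence $E_{\mathcal S}[F^i]=\rho_1\cdots\rho_i\le\rho_i^{\,i}$. By Markov's inequality, the strings with fitness above $\exp(L^{-\delta})\rho_i$ have density at most $\exp(-iL^{-\delta})$. Theorem 3.1 applies to this set. □

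Thus $\tau_2(c)$ generations with crossover are worth at most about $n^{1/3}$ generations of the selection-only prediction, and $\tau_3(c)$ generations at most about $n^{1/2}$.

Without crossover the picture is very different. A standard first-moment argument (compare [6]) shows that generation $t$ contains a given string with probability at most $nR^t2^{-L}$. At constant pressure, every polynomial population therefore needs $\Omega(L)$ generations. This agrees with the insensitivity to $n$ described in [1], and Table 1 shows how crossover removes it.

## 6 Discussion and final remarks

For one-point crossover, the question of how small the population may be has a sequence of answers. Under condition (2), the critical exponent for the best speed available to any polynomial population is $3$. Accepting one more logarithmic factor in time lowers it to $2$, and accepting $k-1$ more lowers it to $1+2/k$.

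The lower bound makes no assumption on the shape of the objective function. It uses only (F1)–(F3) and the independence of the parents, so it also holds for crossover with any fixed number of uniformly distributed cuts. It does not cover uniform crossover, constant mutation probabilities, or schemes that choose mates jointly.

The upper bound shows what selection can achieve in principle. We do not claim that proportional selection on a fixed function attains it. The rule of Theorem 4.1 uses the target only to choose the founders of its stocks, and afterwards looks only at the pedigree. For the function that counts agreements with a hidden string, even this knowledge comes from the initial population. A wrong candidate matches one random evaluation with probability at most $1/2$, so the fitness values of $P_0$ identify the target except with probability $2^{L-n}$.

Three matters remain open. The first is the factor $(\ln\ln L)^{k-1}$ between the bounds. The second is the behaviour exactly at the thresholds $\alpha=1+2/k$. The third is whether a simple rule on a fixed objective function follows the same staircase.
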